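\documentclass[final,a4paper]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The sharp rate of convergence of Physics Informed Neural Networks for elliptic PDEs with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for physics informed neural networks (PINNs) often rest on an $H^{1/2}$ a priori estimate. We determine what is true uniformly over all nondivergence operators with ellipticity ratio $K$ in dimension $d$. Let $\mu=(K-1)/(K+1)$. It is classical that solutions satisfy an $H^2$ estimate if $d\mu^2<1$. We prove that, once $d\mu^2$ exceeds an absolute constant, they satisfy no interior $H^s$ estimate with $s>\exp(-cd\mu^2)$. We then consider solutions that are exactly $\mathrm{ReLU}^3$ networks of polylogarithmic size. The worst-case $H^s$ error of PINNs with $N$ samples is $N^{-(2-s)/(2p_*)}$, where $p_*$ is explicit and proportional to $d$ as $d\to\infty$. The exponent is exact for $s=0$ and correct up to an exponentially small term for $0<s\le2$. No other method using the same samples does better.
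\end{abstract}

\begin{keywords}
PINNs, $\mathrm{ReLU}^3$ neural network, nondivergence form, Cordes condition, Sobolev regularity, curse of dimensionality.
\end{keywords}

\section{Introduction}
Mesh-based methods for elliptic equations are well understood, but their cost grows exponentially with the dimension. This has motivated solvers based on neural networks. Among them, PINNs \cite{raissi} minimize the squared residual at random points, so they also apply to operators without variational structure. Jiao et al.\ \cite{jiao} gave a nonasymptotic rate for nondivergence operators $L$ with continuous leading coefficients, using $\mathrm{ReLU}^3$ networks that are bounded in $C^2$. They pass from the loss to the error through
\begin{equation}\label{apriori}
\|v\|_{H^{1/2}(\Omega)}\le C\big(\|Lv\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega)}\big),
\end{equation}
and their final constants are written in terms of the sizes of the coefficients, with no modulus of continuity. They use $\epsilon^{-2d-4-\delta}$ samples for accuracy $\epsilon$, and they suggest that structure in the solution could reduce this curse of dimensionality.

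Rates and stability estimates have since been refined for Poisson-type and other regular problems \cite{lu,zeinhofer,bonito,tepakbong}, and PINNs have been studied under the Cordes condition \cite{hu}. The $L^2$ loss is known to be unstable for some Hamilton--Jacobi--Bellman equations \cite{wang}. To our knowledge, the rate that holds uniformly over the operators in \cite{jiao} has not been determined. This is the relevant rate when the coefficients vary on scales that the samples do not resolve. For an ellipticity ratio $K>1$, put
\[
\mu=\frac{K-1}{K+1},\qquad \kappa=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2,\qquad \eta=\exp(-c_*d\mu^2).
\]
Here and below $c_*,C_*>0$ are absolute constants. Section \ref{sec:setting} defines an explicit number $p_*=p_*(d,K)=\kappa d+O(Kd^{1/3})$.

\medskip\noindent\textbf{Contributions and main results}
\begin{itemize}
\item We show that Sobolev regularity collapses just beyond the Cordes range, see Theorem \ref{thm:noreg}. If $d\mu^2\ge C_*$ and $s>\eta$, there is no estimate
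\[
\|u\|_{H^s(B_{1/2})}\le C(d,K,s)\|u\|_{L^\infty(B_1)}
\]
for smooth solutions of $\sum a_{ij}u_{x_ix_j}=0$ with $I\le a\le KI$. Thus, for any $K>1$ and large $d$, the constant in \eqref{apriori} is not uniform, even with an $L^\infty$ residual and exact boundary values.
\item We prove a uniform substitute, which bounds the $H^s$ error of every admissible network by its empirical loss, see Theorem \ref{thm:upper}.
\item We obtain the uniform convergence rate, see Theorem \ref{thm:main}. If $d\mu^2\ge C_*$ and the solution is a network of polylogarithmic size, the worst-case $H^s$ error lies between
\[
N^{-\frac{2-(s-\eta)_+}{2p_*}-o(1)}\qquad\text{and}\qquad N^{-\frac{2-s}{2p_*}+o(1)} .
\]
The lower bound holds for every estimator. In particular, accuracy $\epsilon$ in $H^{1/2}$ costs $\epsilon^{-(\frac43+o(1))\kappa d}$ samples for large $d$.
\end{itemize}

The closest precedents of the first result concern large $K$. Safonov \cite{safonov} showed that the H\"older exponent of solutions can be arbitrarily small for $d=3$. Le, Sun and Tran \cite{lst} showed that the $W^{1,1}$ estimate fails for $d=3$, answering a question from \cite{ntv}. Our construction is different. It uses concentration of measure, works for $K-1$ of order $d^{-1/2}$, and excludes fractional derivatives down to an exponentially small order.

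The exponent $p_*$ belongs to the theory of the Aleksandrov--Bakelman--Pucci maximum principle, and we claim no novelty for it. The plane was treated in \cite{aim} and integer exponents in \cite{kt}. Pucci's conjecture on the optimal exponent was recently proved by Hung and Wu \cite{hw} and by Chen, Trudinger and Wang \cite{ctw}, who also obtain sharp exponents under a second normalization of ellipticity. We need a version in integral norms that allows a drift and exponents below $d/2$, so we include a proof. It applies Morse inequalities to Hessians, as Guerra \cite{guerra} did after \v Sver\'ak \cite{sverak}; see also \cite{mty}.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:upper} contains the stability estimate and the statistical error. Section \ref{sec:lower} constructs networks with small loss and large error. Section \ref{sec:rate} derives the rate, and Section \ref{sec:concl} concludes.

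\section{The PINNs Method and the Critical Exponent}\label{sec:setting}

\subsection{Preliminary and PINNs method}
Let $\Omega\subset[0,1]^d$, $d\ge2$, be a smooth domain. We write $a:S=\tr(aS)$, and $|S|_1$ for the nuclear norm. Let $\mathcal A_K$ be the set of symmetric matrices with $I\le a\le KI$. For symmetric $S$,
\begin{equation}\label{range}
\{a:S\ |\ a\in\mathcal A_K\}=\tfrac{K+1}{2}\,\big[\tr S-\mu|S|_1,\ \tr S+\mu|S|_1\big].
\end{equation}
Let $\mathfrak L$ be the class of operators
\[
Lu=-a:D^2u+b\cdot\nabla u+b_0u
\]
with $a:\bar\Omega\to\mathcal A_K$ continuous, $b$ and $b_0$ Borel, $|b|\le\mathfrak B$ and $0\le b_0\le\mathfrak B$. We assume that the problem $Lu=f$ in $\Omega$, $u=g$ on $\partial\Omega$, has a classical solution $u^*$ with $\|u^*\|_{C^2(\bar\Omega)}\le\mathcal B$.

As in \cite{jiao}, $\mathcal P$ is the class of networks with activation $\sigma(x)=\max\{0,x\}^3$, depth at most $\mathcal D$, width at most $\mathcal W$ (where $\mathcal W\ge d$), and $C^2(\bar\Omega)$ norm at most $\mathcal B$. Take independent uniform points $X_k\in\Omega$ and $Y_k\in\partial\Omega$. The PINNs method minimizes $\widehat{\mathcal L}=\widehat{\mathcal L}_\Omega+\widehat{\mathcal L}_\partial$ over $\mathcal P$, where
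\[
\widehat{\mathcal L}_\Omega(u)=\frac{|\Omega|}{N}\sum_{k=1}^N(Lu-f)^2(X_k),\qquad
\widehat{\mathcal L}_\partial(u)=\frac{|\partial\Omega|}{M}\sum_{k=1}^M(u-g)^2(Y_k).
\]
Unless they are called absolute, constants $c,C>0$ may depend on $d,K,\Omega,\mathfrak B,\mathcal B$ and on fixed exponents. They never depend on $L\in\mathfrak L$, on the architecture or on the sample sizes.

\subsection{The critical exponent}\label{sec:chain}
Fix $t>0$. Consider $d$ independent Markov chains on $\{1,-t\}$, which leave $1$ at rate $1/(1+t)$ and leave $-t$ at rate $t/(1+t)$. The generator of one chain sends an affine function $F(x)$ to $-xF'(x)$. The number of negative coordinates is a birth and death chain, with generator $Q$ and rates
\[
q_i^+=\frac{d-i}{1+t},\qquad q_i^-=\frac{it}{1+t}.
\]
For $1\le j<d$, the restriction of $-Q$ to $\{0,\dots,j-1\}$ is diagonally similar to a symmetric tridiagonal matrix $J_j(t)$. Its diagonal entries are $q_i^++q_i^-$ and its off-diagonal entries are $-(q_i^+q_{i+1}^-)^{1/2}$. Let $\ell_j(t)$ be the smallest eigenvalue of $J_j(t)$, and define
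\[
p_*=p_*(d,K)=\max_{1\le j<d}\ell_j(t_j),\qquad t_j=\frac{d-j}{Kj}.
\]
This is continuous in $K$. Also $1<p_*<d$, since $\ell_1(t_1)>1$ and $\ell_j\le q_0^+$. Pairing with the positive left principal eigenvector gives
\begin{equation}\label{CW}
\ell_j(t)\ge\min_{i<j}\frac{-Qh(i)}{h(i)}\qquad\text{whenever } h>0\text{ on }\{0,\dots,j\}.
\end{equation}

\begin{lemma}\label{lem:size}
We have $d\mu^2/4\le\kappa d\le p_*\le\kappa d+CKd^{1/3}$, with $C$ absolute.
\end{lemma}
\begin{proof}
The first inequality follows from $(\sqrt K+1)^2\le2(K+1)$. Put $z=K^{-1/2}$ and
\[
\varphi(x)=(1-z)^2\Big(\frac1{d-x}+\frac{z^2}x\Big)^{-1}.
\]
The maximum of $\varphi$ is $\kappa d$, attained at $x_0=dz/(1+z)$, and $\varphi'\ge-(1-z)^2$. Taking $h(i)=z^i$ in \eqref{CW}, the minimum is at $i=j-1$ and gives $\ell_j(t_j)\ge\varphi(j)+1-z$. For $j=\lceil x_0\rceil$ this is at least $\kappa d$.

Let $m=\lceil d^{1/3}\rceil$. If $j<m$, then $\ell_j(t_j)\le q_0^+\le Km$. Otherwise test $J_j(t_j)$ with the vector equal to $\sin(\pi(j-i)/m)$ for $j-m\le i<j$ and zero elsewhere. Since $\varphi(j)=\big((q_j^+)^{1/2}-(q_j^-)^{1/2}\big)^2$, we obtain
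\[
\ell_j(t_j)\le\varphi(j)+m+2(q_j^+q_j^-)^{1/2}\Big(\frac mj+\frac{\pi^2}{2m^2}\Big).
\]
Finally, $(q_j^+q_j^-)^{1/2}\le\min\{d,j\sqrt K\}$.
\end{proof}

\section{Stability and Statistical Error}\label{sec:upper}

\subsection{An estimate in integral norms}
\begin{proposition}\label{prop:abp}
Let $p>p_*$ and $L\in\mathfrak L$. If $v\in C^2(\bar\Omega)$ and $v\ge0$ on $\partial\Omega$, then $\|v_-\|_{L^{p_*}(\Omega)}\le C\|Lv\|_{L^p(\Omega)}$.
\end{proposition}

By H\"older's inequality we may assume in this subsection that $p<d$ and that $p$ is not an integer. Let $k=\lfloor p\rfloor$.

For $\lambda\in\mathbb R^n$, $n\ge k$, write $\lambda_1\ge\dots\ge\lambda_n$ for the ordered entries, with $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. Let $e_l$ be the elementary symmetric polynomials, normalized by $e_l(1,\dots,1)=1$, and let $\Gamma_k=\{e_1,\dots,e_k>0\}$. Sets and functions of vectors are applied to symmetric matrices through the eigenvalues. Both for vectors and for matrices, $\Gamma_k$ is a convex cone that contains the positive cone, and $e_k=0$ on its boundary \cite{cns}.

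For $r>0$ define a symmetric function, affine in each coordinate, by
\[
F(\lambda;r)=\sum_{l=0}^n\binom pl r^{p-l}e_l(\lambda-r\mathbf 1).
\]
The derivative in $r$ telescopes:
\begin{equation}\label{dF}
\partial_rF(\lambda;r)=(n+1)\binom p{n+1}r^{p-n-1}\prod_{i=1}^n(\lambda_i-r).
\end{equation}
If $n>k$, let $\lambda'\in\mathbb R^{n-1}$ list the critical points of $\prod_i(x-\lambda_i)$. Then
\begin{equation}\label{rolle}
\lambda_k'\le\lambda_k\le\lambda'_{k-1},\qquad e_l(\lambda'-r\mathbf 1)=e_l(\lambda-r\mathbf 1)\quad(l<n).
\end{equation}
Starting from $\lambda\in\Gamma_k$ and repeating, we reach $\nu\in\Gamma_k\subset\mathbb R^k$. Its entries are positive, so $\lambda_k\ge\nu_k>0$. We may therefore define $\Phi(\lambda)=F(\lambda;\lambda_k)$ on $\Gamma_k$. The sign of $\binom p{n+1}$ is $(-1)^{n-k}$, so \eqref{dF} gives
\begin{equation}\label{maxr}
F(\lambda;r)\le\Phi(\lambda)\qquad\text{if }\lambda\in\Gamma_k,\ r>0,\ \lambda_{k+1}\le r\le\lambda_{k-1}.
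\end{equation}
Let $U=\{\lambda\in\Gamma_k\subset\mathbb R^d:\Phi(\lambda)>0\}$. This is an open cone containing $\mathbf 1$.

\begin{lemma}\label{lem:cone}
{\rm(i)} $\Phi\le Ce_k^{p/k}$ on $\Gamma_k$.

{\rm(ii)} $U$ is preserved by raising a coordinate, and by replacing a group of coordinates by their mean.

{\rm(iii)} For $S\in U$, $a\in\mathcal A_K$ and $|\xi|=1$, both $a:S$ and $\tr S+(p-1)\xi^TS\xi$ are at least $c|S|_1$.
\end{lemma}
\begin{proof}
(i) Since $e_n(\lambda-\lambda_k\mathbf 1)=0$, \eqref{rolle} and \eqref{maxr} give $\Phi(\lambda)=F(\lambda';\lambda_k)\le\Phi(\lambda')$. Hence
\[
\Phi(\lambda)\le\Phi(\nu)\le C\nu_k^{p-k}\sum_{l=0}^k\binom kl\nu_k^{k-l}e_l(\nu-\nu_k\mathbf 1)=C\nu_k^{p-k}e_k(\nu)\le Ce_k(\lambda)^{p/k}.
\]

(ii) Let $\lambda\in U$ and $r=\lambda_k$. Suppose that $\tilde\lambda\in\Gamma_k$ arises from $\lambda$ by raising at most one coordinate and lowering at most one. Then $\tilde\lambda_{k+1}\le r\le\tilde\lambda_{k-1}$, so $F(\tilde\lambda;r)\le\Phi(\tilde\lambda)$. By (i), $F(\cdot;r)\le0$ at the point where a path of such vectors first leaves $\Gamma_k$.

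Lowering one coordinate eventually leaves $\Gamma_k$. So the affine function $F(\cdot;r)$ increases in that coordinate, and raising the coordinate preserves $U$.

Next give two coordinates the values $x\pm y$, where $x$ is their mean. Then $F(\cdot;r)=A-By^2$, and we claim that $B\ge0$. If $k\ge2$, this holds because increasing $|y|$ eventually leaves $\Gamma_2\supset\Gamma_k$. If $k=1$, it holds term by term, because $\lambda-r\mathbf 1\le0$ and $(-1)^l\binom pl>0$ for $l\ge2$. Thus moving two coordinates toward their mean preserves $U$. Finitely many such moves average any group.

(iii) Choose $K'>K$ with $p_*(d,K')<p$. Suppose that $\lambda\in U$ satisfies $\sum(\lambda_i)_+\le K'\sum(\lambda_i)_-$. It has $j$ negative entries, with $1\le j\le d-k$. Put $t=(d-j)/(K'j)$, and let $\lambda^{(i)}$ have $i$ entries $-t$ and $d-i$ entries $1$. By (ii), $\lambda^{(i)}\in U$ for $i\le j$, so $h(i)=F(\lambda^{(i)};1)>0$. Now $F$ is $p$-homogeneous in $(\lambda,r)$, and $\partial_rF(\lambda^{(i)};1)=0$ by \eqref{dF}. Euler's identity therefore gives $-Qh=\sum_l\lambda_l\partial_lF=ph$. By \eqref{CW}, $\ell_j(t)\ge p$, a contradiction. The first bound follows because $K<K'$.

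Let $r_p=p(d-1)/(d-p)>p$. Suppose that $\sum_{i<d}\lambda_i+r_p\lambda_d\le0$ for some $\lambda\in U$. By (ii), $(1,\dots,1,-t)\in U$ for some $t\ge(d-p)/p$. But at this vector $\Phi=1-p(1+t)/d\le0$. Hence $\tr S+(r_p-1)\xi^TS\xi\ge0$ on $U$. A convex combination with $\tr S\ge c|S|_1$ gives the second bound.
\end{proof}

Below, periodic means periodic with respect to a fixed cube $\mathbb T$, and $\langle\cdot\rangle$ is the mean over $\mathbb T$.

\begin{lemma}\label{lem:morse}
If $\varphi$ is smooth and periodic and $S=I+D^2\varphi\in\Gamma_k$ everywhere, then $\langle\Phi(S)\rangle\ge1$.
\end{lemma}
\begin{proof}
For $r>0$, $r\ne1$, let $c_i(y)$ count the critical points of index $i$ of
\[
x\mapsto\tfrac12(r-1)|x|^2-\varphi(x)-y\cdot x .
\]
This is a Morse function for almost every $y$, with Hessian $rI-S$. The strong Morse inequalities \cite[\S5]{milnor} bound $\sum_{i<k}(-1)^{k-1-i}c_i$ from below by the same alternating sum of the Betti numbers of $\mathbb R^d$ relative to a very low sublevel set. This homology has rank one and lies in degree $0$ if $r>1$, and in degree $d$ if $r<1$. So the sum is at least $(-1)^{k-1}1_{\{r>1\}}$.

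Put $E_r(S)=(-1)^{k-1}\det(rI-S)1_{\{\lambda_k(S)<r\}}$. The map $x\mapsto(r-1)x-\nabla\varphi$ sends the torus $\mathbb T$ to the torus $(r-1)\mathbb T$, and the area formula gives $\langle E_r(S)\rangle\ge E_r(I)$. By \eqref{dF}, for large $R$,
\[
\Phi(S)=F(S;R)+(d+1)\Big|\binom p{d+1}\Big|\int_0^RE_r(S)\,r^{p-d-1}dr.
\]
The first term is a linear combination of minors, so its mean is $F(I;R)$. Hence $\langle\Phi(S)\rangle\ge\Phi(I)=1$.
\end{proof}

{\em Proof of Proposition \ref{prop:abp}.}
Let $\Gamma\subset\bar\Gamma_k$ be the closed convex hull of the matrices in $U$. It contains the positive semidefinite matrices, and Lemma \ref{lem:cone}(iii) holds on it. Let $\Psi$ equal $\Phi$ on $U$ and $0$ elsewhere. By Lemma \ref{lem:cone}(i), $\Psi$ is continuous and $\Psi(S)\le C|S|_1^p$. It vanishes on $\partial\Gamma$.

Take $\bar\Omega\subset B_R$ and $\mathbb T=[-2R,2R]^d$. Call a function admissible if it is a uniform limit of smooth periodic $\varphi$ with $I+D^2\varphi\in\Gamma$. Admissibility is preserved by translations, averages and uniform limits. It is also preserved by maxima. Indeed, the Hessian of a regularized maximum is a convex combination of the two Hessians plus a positive semidefinite matrix.

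{\em Step 1. Admissible functions satisfy $\|\nabla\varphi\|_{L^q}\le C$ for $q=dp/(d-1)$.} The argument follows \cite{tw}. We may take $\varphi$ smooth. For $V=|\nabla\varphi|^{p-1}\nabla\varphi$, Lemma \ref{lem:cone}(iii) gives
\[
\operatorname{div}V\ge c|DV|-C|\nabla\varphi|^{p-1}.
\]
Write $\langle V\rangle=|z|^{p-1}z$. Integration and the Sobolev--Poincar\'e inequality yield
\[
\|\nabla\varphi-z\|_{L^q}^p\le C\|V-\langle V\rangle\|_{L^{d/(d-1)}}\le C\|\nabla\varphi\|_{L^q}^{p-1}.
\]
Since $\langle\nabla\varphi\rangle=0$, we have $\|\nabla\varphi\|_{L^q}\le2\|\nabla\varphi-z\|_{L^q}$, and the claim follows. If moreover $\max\varphi=0$, then $\|\varphi\|_{L^q}\le C$. This follows from Poincar\'e's inequality and the mean value inequality for $\Delta\varphi\ge-d$.

{\em Step 2. An envelope.} Choose $\zeta=C-e^{(\mathfrak B+1)(x_1+R)}\ge0$ on $\Omega$, so that $a:D^2\zeta+\mathfrak B|\nabla\zeta|\le-1$. Put $w=v+A\zeta$ with $A>0$, and $P=(|x|^2-R^2)/2$. Let $\psi$ be the periodic function equal to $\min\{w-P,0\}$ in $\Omega$ and to $0$ in $\mathbb T\setminus\Omega$. It is Lipschitz and semiconcave, because $w>P$ near $\partial\Omega$.

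Let $\varphi$ be the supremum of the admissible minorants of $\psi$. Comparison with translates shows that $\varphi$ is Lipschitz, so it is admissible by Dini's theorem. The function $\frac12(\varphi(\cdot+h)+\varphi(\cdot-h))-C_\psi|h|^2$ is an admissible minorant, so $\varphi$ is semiconcave. Together with $\Delta\varphi\ge-d$, this gives $\varphi\in C^{1,1}$ and $S=I+D^2\varphi\in\Gamma$ almost everywhere. Applying Lemma \ref{lem:morse} to mollifications of $(1-\delta)\varphi$ and passing to the limit, we get $\langle\Psi(S)\rangle\ge1$.

Almost everywhere on $\{\varphi<\psi\}$ we have $S\in\partial\Gamma$. Otherwise $\varphi$ has a second order Taylor polynomial $T$ at some $x_0$ in this set, with $I+D^2T$ interior to $\Gamma$. For small $\delta$ and then small $r$, replace $\varphi$ in $B_r(x_0)$ by $\max\{\varphi,T+\delta(r^2/4-|x-x_0|^2)\}$. This gives a larger admissible minorant, which is impossible.

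{\em Step 3. Conclusion.} By homogeneity, assume $\|Lv\|_{L^p}\le\epsilon_0$. Suppose that $\max\varphi<0$. Then the set $\{\varphi=\psi\}$ lies in $\{w<P\}$. Almost everywhere on it we have $v<0$, $\nabla w=x+\nabla\varphi$ and $S\le D^2w$. Therefore
\[
c|S|_1\le a:D^2w\le|Lv|+(\mathfrak B|x+\nabla\varphi|-A)_+
\]
there. Steps 1 and 2 give $1\le\langle\Psi(S)\rangle\le C\epsilon_0^p+CA^{p-q}$. This is false for suitable constants $\epsilon_0$ and $A$. Hence $\max\varphi=0$, and $v\ge P+\varphi-A\zeta$ gives $\|v_-\|_{L^q}\le C$.
\endproof

\subsection{Bound on the statistical error}
The boundary values are handled by the next lemma.

\begin{lemma}\label{lem:bdry}
Let $p>p_*\ge2$, $L\in\mathfrak L$ and $\|v\|_{C^2(\bar\Omega)}\le2\mathcal B$. For $t>0$ let $m(t)$ be the surface measure of $\{y\in\partial\Omega:|v(y)|>t\}$. Then
\[
\|v\|_{L^2(\Omega)}\le C\big(\|Lv\|_{L^p(\Omega)}+t+m(t)^{1/p}\big).
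\]
\end{lemma}
\begin{proof}
Let $h_i^2=2\cdot4^it$ for those $i\ge0$ with $h_i^2\le2\mathcal B$, and let $F_i=\{y\in\partial\Omega:|v(y)|\ge h_i^2\}$. Apply Taylor's formula in a boundary chart around a point of $F_i$. It shows that $|v|>h_i^2/2\ge t$ on half of a ball of radius $ch_i$. By a covering argument, the $h_i$-neighborhood of $F_i$ has volume at most $Ch_im(t)$.

Take a smooth $\chi_i\ge0$ supported in this neighborhood, equal to $1$ on $F_i$, with $\|\chi_i\|_{C^2}\le Ch_i^{-2}$. Then $w=\sum_i4h_i^2\chi_i$ satisfies $|v|\le2t+w$ on $\partial\Omega$ and $\|w\|_{W^{2,p}}\le Cm(t)^{1/p}$. Apply Proposition \ref{prop:abp} to $2t+w\pm v$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p>p_*\ge2$, $0\le s\le2$, $L\in\mathfrak L$ and $N,M\ge2$. Put $\mathcal H=\mathcal D^2\mathcal W^2(\mathcal D+\log\mathcal W)$. With probability at least $1-1/N-1/M$, every $u\in\mathcal P$ satisfies
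\[
\|u-u^*\|_{H^s(\Omega)}\le C\Big[\widehat{\mathcal L}_\Omega(u)^{\frac1p}+\widehat{\mathcal L}_\partial(u)^{\frac1{p+2}}+\Big(\frac{\mathcal H\log N}N+\frac{\mathcal H\log M}M\Big)^{\frac1p}\Big]^{1-\frac s2}.
\]
\end{theorem}
\begin{proof}
We first bound the VC dimension of the sets $\{|Lu-f|>t\}$, $u\in\mathcal P$, $t>0$, by the partition argument used in \cite{jiao}. There are $P\le C\mathcal D\mathcal W^2$ parameters, including $t$. Fix $n\ge P$ points. Once the activation pattern of the earlier layers is fixed, the preactivations of the next layer at these points are polynomials of degree at most $3^{\mathcal D}$ in the parameters. After the last layer, so are the values $\pm(Lu-f)-t$.

Any $m\ge P$ polynomials of degree at most $r$ in $P$ variables have at most $2(2emr/P)^P$ sign patterns \cite[Theorem 8.3]{ab}. So shattering requires $2^n\le(Cn\mathcal W3^{\mathcal D})^{P\mathcal D}$, and hence $n\le C\mathcal H$. The same bound holds for the sets $\{|u-g|>t\}$ on $\partial\Omega$.

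We now use the relative deviation inequality of Vapnik and Chervonenkis \cite[Chapter 5]{ab}. With probability at least $1-1/N$, all sets $A$ in a class of VC dimension at most $C\mathcal H$ satisfy $\mathbb P(A)\le2\mathbb P_N(A)+C\mathcal H\log N/N$, where $\mathbb P_N$ is the empirical measure. Let $v=u-u^*$. Integrating in $t$, and using $|Lv|\le C$ and $p\ge2$, we get
\[
\|Lv\|_{L^p}^p\le C\widehat{\mathcal L}_\Omega(u)+C\mathcal H\log N/N .
\]
On the boundary, $m(t)\le Ct^{-2}\widehat{\mathcal L}_\partial(u)+C\mathcal H\log M/M$. Let $t\downarrow\widehat{\mathcal L}_\partial(u)^{1/(p+2)}$ in Lemma \ref{lem:bdry}. This proves the case $s=0$. The other cases follow by interpolation with $\|v\|_{H^2}\le C$.
\end{proof}

\section{Networks with Small Loss and Large Error}\label{sec:lower}
We now show that the factor $1-s/2$ and the power $1/p$ in Theorem \ref{thm:upper} are both essentially optimal.

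\subsection{Saddles, splines and networks}
Put $\mathfrak m(S)=\mu|S|_1-|\tr S|$, and call $S$ a {\em saddle} if $\mathfrak m(S)>0$. Equivalently, $1/K<\tr S_+/\tr S_-<K$.

\begin{lemma}\label{lem:coef}
Let $v\in C^2(\bar\Omega)$, and let $D^2v$ be a saddle on a compact set $F$. Then $a:D^2v=0$ on $F$ for some continuous $a:\bar\Omega\to\mathcal A_K$, which is smooth if $v$ is.
\end{lemma}
\begin{proof}
By \eqref{range} and a partition of unity, there are smooth $a^\pm:\bar\Omega\to\mathcal A_K$ with $\pm a^\pm:D^2v>0$ near $F$. Take the convex combination that annihilates $D^2v$ there, and join it to $I$ by a cutoff.
\end{proof}

A {\em spline} is a piecewise cubic $C^2$ function of one variable. Since $x^3=\sigma(x)-\sigma(-x)$, one hidden layer represents every cubic polynomial of one variable, and hence the identity and products. It also represents a spline with $k$ knots, with width $O(k+1)$. Periodic splines are handled by the folding of \cite{telgarsky}.

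\begin{lemma}\label{lem:fold}
Let $\varphi$ be an even $1$-periodic spline with $k$ knots per period. On a fixed bounded interval, $\varphi(2^nx)$ is a $\mathrm{ReLU}^3$ network of width $O(k+1)$ and depth $O(n+1)$.
\end{lemma}
\begin{proof}
A spline partition of unity gives $\varphi(x)=\varphi_1(x)+\varphi_2(x+\frac12)$, where each $\varphi_i$ is a product of two splines, is even and $1$-periodic, and vanishes near $\mathbb Z$. Let $T(y)=1-|1-2y|$. On $[0,2^m]$ we have
\[
\varphi_i(x)=\varphi_i(\dist(x,2\mathbb Z))=\varphi_i(T^{\circ m}(2^{-m}x)).
\]
Round $T$ to a spline in a sufficiently small neighborhood of $\frac12$. An orbit that enters this neighborhood ends, under either map, so close to $\{0,1\}$ that $\varphi_i$ vanishes there. Thus the identity is unchanged. An integer shift of the argument and $m=n+O(1)$ finish the proof.
\end{proof}

\subsection{Loss of Sobolev regularity}
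Let $m=\lfloor d/6\rfloor$, and let $\Pi$ be the projection onto the first $3m$ coordinates.

\begin{proposition}\label{prop:cascade}
Let $d\mu^2\ge C_*$. There are $R>0$, $\Lambda\ge4$ and functions $w_n\in C^2(\mathbb R^d)$ vanishing outside $B_R$ with the following properties.

{\rm(i)} If $q$ is harmonic, $1\le|D^2q|_1\le2$ and $|\Pi D^2q\,\Pi|_1\ge\frac18$ on $\bar B_R$, then $\mathfrak m(D^2(q+w_n))\ge c$ on $\bar B_R$.

{\rm(ii)} $\|w_n\|_{L^\infty}\le C$ and $\|w_n\|_{C^2}\le C\Lambda^{2n}$.

{\rm(iii)} $\|w_n\|_{H^s(B_R)}\ge c\Lambda^{n(s-\eta)}$ for $0\le s\le2$ and large $n$.

{\rm(iv)} On any fixed bounded set, $w_n$ is a $\mathrm{ReLU}^3$ network of width $C$ and depth $Cn^3$.
\end{proposition}

The idea is as follows. An average of many periodic eigenfunctions in separate variables has a large, almost traceless Hessian but a small gradient. We can therefore compose it with a profile whose slope changes by exponentially large factors, and still have a saddle. The tiny error made in flattening the ends of the profile is absorbed by a much coarser saddle. This allows us to insert a much finer oscillation, of almost the same amplitude, on almost all of the volume.

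\begin{proof}
In Steps 1--4 all constants are absolute. Put $\alpha=c_0\mu$ and $\beta=\alpha^2m$. We fix the small absolute constant $c_0$ first. We then take $C_*\ge13$ so large that $\beta\ge cd\mu^2$ is large. Set
\[
\rho=1-e^{-\beta/20},\qquad\gamma=e^{-\beta/10},\qquad\tau=e^{-\beta/2},
\]
and let $\Lambda$ be the power of two in $[e^{\beta/8},2e^{\beta/8})$. As $\beta\to\infty$,
\begin{equation}\label{small}
\beta^2/\Lambda+\beta\Lambda^2\tau=o(\gamma).
\end{equation}

{\em Step 1. The oscillating variables.} Let $\mathsf c$ be an even $1$-periodic spline of mean zero with $\|\mathsf c-\cos(2\pi\cdot)\|_{C^2}\le\alpha$. On $\mathbb R^3$ put
\[
\psi(y)=\mathsf c(y_1-y_2)+\mathsf c(y_2-y_3)+\mathsf c(y_3-y_1).
\]
Then $|\Delta\psi+8\pi^2\psi|\le C\alpha$. The off-diagonal entries of $D^2\psi$ are the three values of $-\mathsf c''$. The cosines of three angles with sum zero cannot all vanish, so $c\le|D^2\psi|_1\le C$ everywhere.

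Divide the first $6m$ coordinates into $2m$ consecutive triples $x^{(1)},\dots,x^{(2m)}$. For $l\ge1$ let
\[
z_l(x)=\frac1{\alpha m}\sum_{r}\psi(\Lambda^lx^{(r)}),
\]
where $1\le r\le m$ for even $l$ and $m<r\le2m$ for odd $l$. The Hessians of consecutive $z_l$ act on orthogonal subspaces, and
\begin{equation}\label{z}
|\nabla z_l|^2\le\frac{C\Lambda^{2l}}\beta,\qquad|\Delta z_l|\le C\Lambda^{2l}(1+|z_l|),\qquad c\Lambda^{2l}\le\alpha|D^2z_l|_1\le C\Lambda^{2l}.
\end{equation}
Put also $z_0=0$ and $z_{-1}=|x|^2/R^2$. We take $R\ge2\sqrt d$ so large that the upper bounds in \eqref{z} hold on $B_R$ for $l=-1$.

{\em Step 2. The profiles.} There is an odd nondecreasing spline $h$ with $h=1$ on $[1,\infty)$ and
\[
|h''|\le2\beta h'+\tau,\qquad h'(z)\ge e^{-\beta|z|}\quad(|z|\le\tfrac12).
\]
To obtain $h'$, interpolate $(e^{-\beta|z|}-e^{-0.9\beta})_+$ linearly on a fine symmetric grid containing $0$ and $\pm0.9$. Then convolve with a narrow box kernel and normalize; the normalizing factor is comparable to $\beta$. Integrating the bound on $h''$ from the nearer end of $[-1,1]$ gives $h'\le2\beta(1-|h|)+\tau$.

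With $h_\pm(z)=h(z\pm2)$, define
\[
\chi_1=\tfrac12(h_+-h_-),\qquad\Theta=\tfrac\rho2(h_++h_-)+(1-\rho)h(\cdot/100).
\]
Then $0\le\chi_1\le1$, $\chi_1=1$ on $[-1,1]$, and $\chi_1=0$ outside $(-3,3)$. Also $|\Theta|\le1$, $\Theta(0)=0$, and $\Theta'=0$ outside $(-100,100)$. For $|y|\le1$, the function $\Theta_y=\Theta+\rho y\chi_1$ is a convex combination of $h_+$, $h_-$ and $h(\cdot/100)$, the last with weight $1-\rho$. Therefore
\begin{equation}\label{profile}
\begin{gathered}
0\le\Theta_y'\le C\beta,\qquad|\Theta_y''|\le2\beta\Theta_y'+\tau,\\
\Theta_y'\ge\gamma\ \text{ on }[-3,3],\qquad|\chi_1'|\le2\beta\chi_1+\tau.
\end{gathered}
\end{equation}

Let $r_0=3$ and $r_k=\frac12+2^{-k}$ for $k\ge1$. For $k\ge2$ choose a spline $0\le\chi_k\le1$ with boundedly many knots, equal to $1$ for $|z|\le r_k$ and to $0$ for $|z|\ge r_{k-1}$, with $|\chi_k^{(i)}|\le C2^{ik}$ for $i\le3$. Since $\chi_k\ge0$, we also have $|\chi_k'|\le C2^k\sqrt{\chi_k}$. Finally, define
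\[
w_n=\alpha\,G(z_{-1},\dots,z_n),\qquad G=\sum_{l=1}^n\rho^l\,\Theta(z_l)\prod_{k=1}^{l+1}\chi_k(z_{l-k}).
\]

{\em Step 3. Proof of {\rm(i)}.} Fix $x\in\bar B_R$. Let $l\in\{1,\dots,n\}$ be the largest index such that $|z_{l-k}(x)|<r_{k-1}$ for all $1\le k\le l+1$. If there is none, then $D^2w_n(x)=0$ and we are done. Otherwise the terms of $G$ after the $l$th vanish to second order at $x$, and all cutoffs in the terms before the $l$th equal $1$ near $x$. So, to second order,
\[
G=\sum_{i=1}^{l-2}\rho^i\Theta(z_i)+\rho^{l-1}\big[\Theta(z_{l-1})+\rho\,\omega\,\chi_1(z_{l-1})\Theta(z_l)\big],
\qquad\omega=\prod_{k=2}^{l+1}\chi_k(z_{l-k}).
\]
Let $\lambda=(\rho\Lambda^2)^{l-1}$, and normalize the partial derivatives by $G_i=\lambda^{-1}\Lambda^{2i}\partial_iG$ and $G_{ij}=\lambda^{-1}\Lambda^{i+j}\partial_i\partial_jG$. Then $S=\lambda^{-1}D^2(q+w_n)(x)$ equals
\begin{equation}\label{hess}
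\lambda^{-1}D^2q+\alpha\sum_iG_i\Lambda^{-2i}D^2z_i+\alpha\sum_{i,j}G_{ij}\Lambda^{-i-j}\nabla z_i\otimes\nabla z_j .
\end{equation}
With $y=\omega\Theta(z_l)$, the two main coefficients are
\[
A:=G_{l-1}=\Theta_y'(z_{l-1})\ge\gamma,\qquad B:=G_l=\rho\Lambda^2\omega\chi_1(z_{l-1})\Theta'(z_l)\ge0 .
\]
From \eqref{profile} we obtain
\begin{gather*}
|G_{l-1,l-1}|\le2\beta A+\tau,\qquad|G_{ll}|\le2\beta B+\Lambda^2\tau,\\
|G_{l-1,l}|\le2\beta B/\Lambda+C\beta\Lambda\tau .
\end{gather*}
Summing geometric series over the indices $i,j\le l-2$ gives
\[
\sum|G_i|+\sum|G_{ij}|+\sum|G_{i,l-1}|\le C\beta^2/\Lambda .
\]
For the remaining terms use $|\partial_{l-k}\omega|\le C2^k\sqrt\omega$ and $\sqrt\omega\le\Lambda\omega+1/\Lambda$:
\[
\sum_{i\le l-2}|G_{il}|\le C\sqrt\omega\,\chi_1(z_{l-1})\Theta'(z_l)\le C(B+\beta)/\Lambda .
\]

Suppose that $l\ge2$, and let $W=A+B\ge\gamma$. By \eqref{small}, $\sum_{i,j}|G_{ij}|\le C\beta W$, where now all indices are included. By \eqref{z}, the last sum in \eqref{hess} then has nuclear norm at most $C\alpha W$. Since $q$ is harmonic and $G_i=0$ unless $|z_i|\le100$, we also get $|\tr S|\le C\alpha W$.

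The terms $i=l-1$ and $i=l$ of the middle sum act on orthogonal subspaces, so their sum has nuclear norm at least $cW$. The other terms of that sum, and $\lambda^{-1}D^2q$, have total nuclear norm $o(\gamma)$. For small $c_0$ and large $\beta$ we conclude that
\begin{equation}\label{saddle}
|S|_1\ge cW,\qquad|\tr S|\le C\alpha W\le\tfrac\mu2|S|_1 .
\end{equation}

Suppose that $l=1$. The terms with index $0$ are absent from \eqref{hess}, so the same error bounds hold with $W=1+B$. Since $\Pi D^2z_1\Pi=0$,
\[
|D^2q+\alpha B\Lambda^{-2}D^2z_1|_1\ge\max\{\tfrac18,\,cB-2\}\ge c'W .
\]
So \eqref{saddle} holds again. As $\lambda\ge1$, this proves (i).

{\em Step 4. The last level is active on a large set.} Let $x$ be uniform in $[0,\Lambda^{-1}]^d$, and let $\mathcal F_i$ be generated by the cubes of the grid $\Lambda^{-i}\mathbb Z^d$. By periodicity, $\mathbb E[z_l|\mathcal F_l]=0$. Hence
\[
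z_l=\sum_{i>l}\delta_{li},\qquad\delta_{li}=\mathbb E[z_l|\mathcal F_i]-\mathbb E[z_l|\mathcal F_{i-1}].
\]
Given $\mathcal F_{i-1}$, the variable $\alpha m\delta_{li}$ is a sum of $m$ independent centered terms, each bounded by $C\Lambda^{l+1-i}$. Hoeffding's inequality and $\Lambda\ge4$ give
\[
\mathbb P\big(|\delta_{li}|>2^{l-i-1}\,\big|\,\mathcal F_{i-1}\big)\le2\exp(-c\beta4^{i-l-1}).
\]
For each $i\le n+1$, these bounds sum over $1\le l<i$ to at most $Ce^{-c\beta}$. So does their sum over all pairs with $l\le n$ and $i>n+1$. By successive conditioning, the event $E_n=\{|z_l|\le\frac12\text{ for }1\le l\le n\}$ has probability at least $(1-Ce^{-c\beta})^{n+1}$.

{\em Step 5. Proof of {\rm(ii)--(iv)}.} From now on multiplicative constants may depend on $d$ and $K$. We have $|w_n|\le1/(1-\rho)$, and the product rule gives $\|w_n\|_{W^{i,\infty}}\le C\Lambda^{in}$ for $i=2,3$. This proves (ii).

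On $E_n$ the index in Step 3 is $l=n$. Apply \eqref{saddle} with $q=(x_1^2-x_2^2)/4$. For large $n$ it gives $|D^2w_n|_1\ge c(\rho\Lambda^2)^n$ on $E_n$. Both $1-\rho$ and the loss per level in Step 4 are exponentially small in $\beta$. So, for suitable $c_*$ and $C_*$,
\[
\|w_n\|_{H^2(B_R)}\ge c\Lambda^{n(2-\eta/3)} .
\]
The interpolation inequality $\|w_n\|_{H^2}^{3-s}\le C\|w_n\|_{H^s}\|w_n\|_{H^3}^{2-s}$ now gives (iii).

The formula for $G$ has $O(n^2)$ factors. By Lemma \ref{lem:fold}, each is a network of bounded width and depth $O(n)$. Evaluating them one after another gives (iv).
\end{proof}

\begin{theorem}\label{thm:noreg}
Let $d\mu^2\ge C_*$. There are smooth $a_n:\bar B_1\to\mathcal A_K$ and smooth $u_n$ with $a_n:D^2u_n=0$ and $|u_n|\le1$ in $B_1$, all equal to one quadratic polynomial outside $B_{1/2}$, such that
\[
\|u_n\|_{H^s(B_{1/2})}\to\infty\qquad\text{for every }s>\eta=\exp(-c_*d\mu^2).
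\]
\end{theorem}
\begin{proof}
Take $q=(x_1^2-x_2^2)/4$ in Proposition \ref{prop:cascade}. Mollify $w_n$ with a $C^2$ error so small that $D^2(q+w_n)$ remains a saddle everywhere. Rescale $B_{4R}$ to $B_1$, divide by a constant, and apply Lemma \ref{lem:coef}.
\end{proof}

\begin{remark}
Subtracting the polynomial gives functions that vanish near $\partial B_1$, have bounded residual, and are unbounded in $H^s$. So \eqref{apriori} has no uniform constant once $\eta<\frac12$. Since $[u]_{H^{s/2}}^2\le2\|u\|_{L^\infty}[u]_{W^{s,1}}$ for $0<s<1$, the $W^{s,1}$ estimate also fails for $2\eta<s<1$.
\end{remark}

\begin{remark}
Both scales in Theorem \ref{thm:noreg} are optimal. If $d\mu^2<1$, then \eqref{range} gives $|\Delta v|\le\mu\sqrt d\,|D^2v|+|a:D^2v|$ with the Frobenius norm, and Cordes' $H^2$ estimate follows \cite{cordes}. For fixed $K$, solutions are touched from both sides by paraboloids of opening $t$ outside a set of measure $Ct^{-\varepsilon}$, with $\varepsilon\ge e^{-C(K)d}$ \cite{nt}. Second differences of step $h$ then have $L^2$ norm $O(|h|^\varepsilon)$, which gives an interior $H^s$ estimate for $s<\varepsilon$.
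\end{remark}

\subsection{Concentration of the residual}
The second construction confines the residual of a paraboloid to a tiny set. It is a staircase laminate in the sense of \cite{cfm}, realized exactly by a small network.

\begin{proposition}\label{prop:laminate}
Let $0<p<p_*$, and let $B_0\subset[0,1]^d$ be a ball. For small $\epsilon>0$ there is a $\mathrm{ReLU}^3$ network $w$ on $[0,1]^d$, of width $C$ and depth $C\log^3(1/\epsilon)$, which vanishes outside $B_0$ and satisfies $\|w\|_{C^2}\le C/\epsilon$. Moreover, $I+D^2w$ is a saddle on a compact set $F\subset B_0$ with $|B_0\setminus F|\le C\epsilon^p$.
\end{proposition}
\begin{proof}
{\em Step 1. A stopped martingale.} Take $j$ with $\ell_j(t_j)=p_*$. Take $t$ slightly larger than $t_j$, so that $\ell_j(t)>p$ and $\theta=(d-j)/(jt)\in(1,K)$. The restriction of $e^{hQ}$ to $\{0,\dots,j-1\}$ is similar to a symmetric matrix $I-hJ_j(t)+O(h^2)$. Fix $h>0$ so small that its spectral radius is at most $e^{-ph}$ and $[e^{-h}\theta,e^h\theta]\subset(1,K)$. Let $\pi(x,x')$ be the transition probabilities over time $h$ of one chain from Section \ref{sec:chain}. Then
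\begin{equation}\label{mart}
\sum_{x'\in\{1,-t\}}\pi(x,x')(e^hx'-x)=0 .
\end{equation}

Start from $\mathbf 1\in\mathbb R^d$ and perform $n=\lceil h^{-1}\log(1/\epsilon)\rceil$ rounds of $d$ steps. At step $\nu=(i-1)d+r$, where $1\le r\le d$, the $r$th coordinate changes from $e^{(i-1)h}x$ to $e^{ih}x'$ with probability $\pi(x,x')$. Stop as soon as $j$ coordinates are negative. At that moment the ratio of the positive to the negative part lies in $[e^{-h}\theta,e^h\theta]$, so the corresponding diagonal matrix is a saddle. A path that never stops has fewer than $j$ negative coordinates at the end of every round. Such paths have total probability at most $Ce^{-pnh}\le C\epsilon^p$.

{\em Step 2. Realization.} Let $\delta$ be a power of two comparable to $\epsilon^p/n$. For $x,x'\in\{1,-t\}$ we choose even $1$-periodic splines $\psi_x$ and $\varphi_{xx'}\ge0$, with boundedly many knots per period, such that
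\[
\|\psi_x\|_{C^2}\le C,\qquad\varphi_{x,1}+\varphi_{x,-t}\le1,\qquad|\varphi_{xx'}^{(k)}|\le C\delta^{-k}\quad(k\le2).
\]
We also require that $\psi_x''=e^hx'-x$ and $\varphi_{xx'}=1$ on a periodic set $I_{xx'}$. This set is a union of open intervals of the grid $\delta\mathbb Z$, with density in $[\pi(x,x')-C\delta,\pi(x,x')]$. To get $\psi_x''$, take an even step function with the values $e^hx'-x$ in the proportions $\pi(x,x')$, and average it over windows of length $\delta$. It has mean zero by \eqref{mart}, so it has a periodic second primitive.

Call $\xi\in\{1,-t\}^d$ live if it has fewer than $j$ negative entries. We define weights $\omega_\nu^\xi(y)$ on $[0,1]^d$ for live $\xi$. Let $0\le\omega_0^{\mathbf 1}\le1$ be a spline of the squared distance to the center of $B_0$, which passes from $1$ to $0$ in the outermost shell of $B_0$ of width $\delta$. The other $\omega_0^\xi$ are zero. For $\nu=(i-1)d+r$ put
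\[
\omega_\nu^{\xi'}=\sum_\xi\omega_{\nu-1}^\xi\,\varphi_{\xi_r\xi'_r}(\delta^{-\nu}y_r),\qquad
w=\sum_{\nu=1}^{nd}e^{(i-1)h}\delta^{2\nu}\sum_{\xi\text{ live}}\omega_{\nu-1}^\xi\,\psi_{\xi_r}(\delta^{-\nu}y_r).
\]
The first sum runs over the live $\xi$ that agree with $\xi'$ off the $r$th entry.

Because $\varphi_{x,1}+\varphi_{x,-t}\le1$, induction gives $\sum_\xi\omega_\nu^\xi\le1$ and $\sum_\xi|D^k\omega_\nu^\xi|\le C\delta^{-k(\nu+1)}$ for $k=1,2$, with $C$ independent of $\nu$. So the $\nu$th term of $w$ has $C^2$ norm at most $Ce^{ih}$, and $\|w\|_{C^2}\le C/\epsilon$. By Lemma \ref{lem:fold}, each step needs bounded width and depth $O(n^2)$.

To each path of the stopped martingale associate an open set. It consists of the $y$ inside the shell such that $\delta^{-\nu}y_r\in I_{xx'}$ for every transition $x\to x'$ of the path. On this set the weights are the indicators of the current state, and they vanish after stopping. Hence $I+D^2w$ is the diagonal matrix given by the end of the path.

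The condition at step $\nu$ depends only on digit $\nu+1$ of $y_r$ in base $1/\delta$, and these digits are independent. So the sets of unstopped paths have total measure at most $C\epsilon^p$. The points of $B_0$ that follow no path have measure at most $Cn\delta\le C\epsilon^p$. Take for $F$ a large compact subset of what remains.
\end{proof}

\section{Convergence rate for the PINNs}\label{sec:rate}
We now combine the two preceding sections. The solution is assumed to lie in $\mathcal P$, so there is no approximation error.

\begin{theorem}\label{thm:main}
Let $\Omega$ be the ball inscribed in $[0,1]^d$ and let $M=N$. Let $\mathcal D,\mathcal W\ge\log^4N$ and $\mathcal D\mathcal W=N^{o(1)}$. Assume either that $d\mu^2\ge C_*$ and $0\le s\le2$, or that $p_*\ge2$ and $s=0$. For every $\delta>0$ and all large $N$, the following hold.

{\rm(a)} For all $L\in\mathfrak L$ and $u^*\in\mathcal P$, with probability at least $1-2/N$, every minimizer $\widehat u$ of $\widehat{\mathcal L}$ over $\mathcal P$ satisfies
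\[
\|\widehat u-u^*\|_{H^s(\Omega)}\le N^{-\frac{2-s}{2p_*}+\delta}.
\]

{\rm(b)} There is $L\in\mathfrak L$, with $b=0$ and $b_0=0$, with the following property. For every estimator $\widetilde u$ based on $L$, $g$ and $(X_k,f(X_k))_{k\le N}$, there is $u^*\in\mathcal P$ such that, with probability at least $\frac14$,
\[
\|\widetilde u-u^*\|_{H^s(\Omega)}\ge N^{-\frac{2-(s-\eta)_+}{2p_*}-\delta}.
\]
For $u^*=0$, with probability at least $\frac12$, some minimizer of $\widehat{\mathcal L}$ has at least this error.
\end{theorem}
\begin{proof}
(a) In both cases $p_*\ge2$, by Lemma \ref{lem:size}. Minimizers have zero loss and $\mathcal H=N^{o(1)}$. Apply Theorem \ref{thm:upper} with $p$ close to $p_*$.

(b) Fix $p<p_*$ close to $p_*$. Let $x_0$ be the center of $\Omega$ and $B_0=B_{1/4}(x_0)$. Let $q_0$ be the radial $C^1$ function that vanishes on $\partial\Omega$, has $D^2q_0=I$ in $B_0$, and is harmonic in the annulus $\Omega\setminus\bar B_0$. In the annulus, $D^2q_0$ is a positive multiple of $I-d\,\xi\otimes\xi$, where $\xi$ is the radial direction. In particular $\mathfrak m(D^2q_0)\ge c$ there.

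The matrix $I-d\,\xi\otimes\xi$ has nuclear norm $2(d-1)$. For $d\ge13$ its compression by $\Pi$ has nuclear norm at least $3m-1\ge(d-1)/4$. So, if $d\mu^2\ge C_*$, Proposition \ref{prop:cascade} applies after a fixed rescaling on a small ball $B'$ compactly contained in the annulus. Let $\tilde w$ be the rescaled $w_n$, where $\Lambda^{2n}\le1/\epsilon<\Lambda^{2n+2}$. If $s\le\eta$, take $\tilde w=0$ instead. In both cases $\mathfrak m(D^2(q_0+\tilde w))\ge c$ in the annulus.

Next we replace $q_0$ by a network. Write $q_0=\psi(|x-x_0|^2)$. Replace $\psi''$ by a continuous piecewise linear function that is zero on $[0,\frac1{16}]$, equals a fixed fine interpolant of $\psi''$ on $[\frac1{16}+\epsilon^p,\frac14]$, and is linear in between. Integrating twice gives a network $q$ of bounded size and bounded $C^2$ norm, with $D^2q=I$ in $B_0$ and $q=0$ on $\partial\Omega$. On the set $F'=\{\frac1{16}+\epsilon^p\le|x-x_0|^2\le\frac14\}$, it is so close to $q_0$ in $C^2$ that $D^2(q+\tilde w)$ is a saddle.

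Take $w$ and $F$ from Proposition \ref{prop:laminate}, and put
\[
v=c\,\epsilon\,(q+w+\tilde w).
\]
For small $c$ we have $\|v\|_{C^2}\le\mathcal B$. The function $v$ vanishes on $\partial\Omega$ and is a network of width $C$ and depth $C\log^3(1/\epsilon)$. Its values on $F'\setminus B'$ give $\|v\|_{L^2}\ge c\epsilon$. Together with Proposition \ref{prop:cascade}(iii), this yields
\[
\|v\|_{H^s(\Omega)}\ge c\,\epsilon^{1-(s-\eta)_+/2}.
\]
By Lemma \ref{lem:coef}, there is $L=-a:D^2\in\mathfrak L$ with $Lv=0$ on $F\cup F'$. The complement of this set in $\Omega$ has measure at most $C\epsilon^p$.

Choose $\epsilon=cN^{-1/p}$ so that this measure is at most $|\Omega|/(2N)$. Then $v\in\mathcal P$ for large $N$, and with probability at least $\frac12$ all $X_k$ lie in $F\cup F'$. On this event the solutions $u^*=0$ and $u^*=v$ produce the same data, and both have zero loss. Any output is at distance at least $\frac12\|v\|_{H^s}$ from one of them. Both claims follow.
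\end{proof}

\begin{remark}
Take $s=\frac12$ and $d\mu^2$ large. Up to a factor $\epsilon^{o(1)}$, the number of samples needed for accuracy $\epsilon$ lies between $\epsilon^{-4p_*/(3+2\eta)}$ and $\epsilon^{-4p_*/3}$. By Lemma \ref{lem:size}, both exponents equal $\frac43\kappa d+O(d^{1/3})$ for fixed $K$. The network $v$ has population loss at most $C\epsilon^p$, so the power of the interior loss in Theorem \ref{thm:upper} is optimal to the same precision.
\end{remark}

\begin{remark}
The usual lower bounds, such as those in \cite{lu}, come from the size of a smoothness class. Here two candidate solutions suffice, and both are networks of polylogarithmic size. So, uniformly over the operators, representing the solution by a small network does not remove the curse of dimensionality, even for $K=1.01$. The operator in (b) depends on $N$. For one fixed smooth operator, faster rates hold eventually, with constants that depend on its regularity.
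\end{remark}

\section{Conclusion}\label{sec:concl}
We determined the convergence rate of PINNs that is uniform over elliptic operators with a given ellipticity ratio. Beyond the Cordes range two effects slow it down. The residual can concentrate on a tiny set, which gives the power $1/p_*$. Solutions have almost no Sobolev regularity, which gives the factor $1-s/2$.

For $s>0$ an exponentially small gap remains between the two exponents. We do not claim that the dependence on the boundary loss, or on $M$ alone, is optimal. Theorem \ref{thm:upper} applies to the output of any optimizer that stays in $\mathcal P$, but we do not analyze training.

\begin{thebibliography}{99}
\bibitem{ab} M. Anthony and P. L. Bartlett, {\em Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.
\bibitem{aim} K. Astala, T. Iwaniec and G. Martin, {\em Pucci's conjecture and the Alexandrov inequality for elliptic PDEs in the plane}, J. Reine Angew. Math., 591 (2006).
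\bibitem{bonito} A. Bonito, R. DeVore, G. Petrova and J. W. Siegel, {\em Convergence and error control of consistent PINNs for elliptic PDEs}, arXiv:2406.09217.
\bibitem{cns} L. Caffarelli, L. Nirenberg and J. Spruck, {\em The Dirichlet problem for nonlinear second order elliptic equations, III}, Acta Math., 155 (1985).
\bibitem{ctw} S. Chen, N. S. Trudinger and X.-J. Wang, {\em Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients}, arXiv:2610.23596.
\bibitem{cfm} S. Conti, D. Faraco and F. Maggi, {\em A new approach to counterexamples to $L^1$ estimates}, Arch. Ration. Mech. Anal., 175 (2005).
\bibitem{cordes} H. O. Cordes, {\em Zero order a priori estimates for solutions of elliptic differential equations}, Proc. Sympos. Pure Math., 4 (1961).
\bibitem{guerra} A. Guerra, {\em Quasiconvexity of the Burkholder function on symmetric matrices}, arXiv:2608.23388.
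\bibitem{hu} B. Hu, L. Jin and Z. Li, {\em C-PINN: A neural network framework based on the Cord\`es condition for solving linear and fully nonlinear equations in non-divergence form and its applications}, arXiv:2604.25606.
\bibitem{hw} J.-Y. Hung and N. Wu, {\em Sharp $L^q$ estimate of adjoint problem and Pucci conjecture}, arXiv:2610.19633.
\bibitem{jiao} Y. Jiao, Y. Lai, D. Li, X. Lu, F. Wang, Y. Wang and J. Z. Yang, {\em A rate of convergence of Physics Informed Neural Networks for the linear second order elliptic PDEs}, arXiv:2109.01780.
\bibitem{kt} H.-J. Kuo and N. S. Trudinger, {\em New maximum principles for linear elliptic equations}, Indiana Univ. Math. J., 56 (2007).
\bibitem{lst} N. Q. Le, Q. Sun and H. V. Tran, preprint on the failure of interior $W^{1,1}$ estimates for uniformly elliptic equations in dimension three, 2026 (cited from memory).
\bibitem{lu} Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet, {\em Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality}, ICLR, 2022.
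\bibitem{mty} G. N. Memana, N. S. Trudinger and P.-L. Yung, {\em Fractional elementary symmetric functions and Hessian estimates in the plane}, arXiv:2610.19410.
\bibitem{milnor} J. Milnor, {\em Morse Theory}, Princeton University Press, 1963.
\bibitem{ntv} N. Nadirashvili, V. Tkachev and S. Vl\u adu\c t, {\em Nonlinear Elliptic Equations and Nonassociative Algebras}, American Mathematical Society, 2014.
\bibitem{nt} T. M. Nascimento and E. V. Teixeira, {\em New regularity estimates for fully nonlinear elliptic equations}, J. Math. Pures Appl., 171 (2023).
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis, {\em Physics-informed neural networks}, J. Comput. Phys., 378 (2019).
\bibitem{safonov} M. V. Safonov, {\em Unimprovability of estimates of H\"older constants for solutions of linear elliptic equations with measurable coefficients}, Mat. Sb., 132 (1987).
\bibitem{sverak} V. \v Sver\'ak, {\em New examples of quasiconvex functions}, Arch. Ration. Mech. Anal., 119 (1992).
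\bibitem{telgarsky} M. Telgarsky, {\em Benefits of depth in neural networks}, COLT, 2016.
\bibitem{tepakbong} N. Tepakbong, J. Fan, X. Zhou and D.-X. Zhou, {\em $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems}, arXiv:2607.19167.
\bibitem{tw} N. S. Trudinger and X.-J. Wang, {\em Hessian measures II}, Ann. of Math., 150 (1999).
\bibitem{wang} C. Wang, S. Li, D. He and L. Wang, {\em Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?}, NeurIPS, 2022.
\bibitem{zeinhofer} M. Zeinhofer, R. Masri and K.-A. Mardal, {\em A unified framework for the error analysis of physics-informed neural networks}, arXiv:2311.00529.
\end{thebibliography}

\end{document}
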